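# A rule of signs for diffusion driven oscillations of conductance-based neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when gap junctions can make identical resting neurons oscillate. The gates of a conductance-based neuron form a convergent, minimum phase system, and this has been given as a reason why such oscillations do not arise. We show that a different quantity decides the matter. Order the gates by their rates at rest, mark each as amplifying or restorative, and let $S$ count the changes in this list. If the isolated rest state is exponentially stable, then each mode of a symmetric network has at most $2\lfloor S/2\rfloor$ unstable eigenvalues, and for $S\le1$ rest remains locally stable. The bound is attained for all gates with distinct rates and all sign patterns, provided that the channels and the capacitance may be chosen freely. The neuron can be taken globally stable for every constant current in a prescribed bounded range. On any given network whose largest eigenvalue is simple, it can also be arranged that almost every solution oscillates, with amplitudes that approximately follow a prescribed inward-pointing flow on a ball of dimension $\lfloor S/2\rfloor\ge1$. In particular, three gates are necessary and sufficient to solve Smale's two-cell problem in the Hodgkin-Huxley formalism, and seven suffice for chaos.

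## 1. Introduction

Electrical coupling is found in the heart, in pancreatic islets and in many parts of the brain. A gap junction passes a current proportional to a difference of membrane potentials, so one expects it to make cells behave alike. In the inferior olive, however, it has also been proposed as the source of a rhythm that the separate cells do not have [7]. It is therefore useful to know which membrane properties allow coupling to create activity.

Steur, Tyukin and Nijmeijer [1] showed that the Hodgkin-Huxley, Morris-Lecar, FitzHugh-Nagumo and Hindmarsh-Rose models are semi-passive and have convergent internal dynamics. Using [2], they deduced synchronization under strong coupling, and they noted that the argument extends to other conductance-based models. In [1, Section 4] they draw a further conclusion for the four models: convergent internal dynamics are minimum phase, and so diffusive coupling will not produce spontaneous oscillations. We determine how far this conclusion can be taken.

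The question goes back to Turing [3] and to Smale [4], who constructed two globally stable four-dimensional cells that oscillate from almost every initial state once they are coupled. In [5, 6] frequency domain conditions for such oscillations are given; those of [5] rest on unstable zeros. The neuronal mechanism of [7] likewise uses internal variables that oscillate when the voltage is clamped, which first order gates cannot do. Chaos caused by diffusion was observed numerically in [8] and proved for coupled Brusselators in [9]. In [10] it is obtained near a stable equilibrium of a general cell, for a suitably designed coupling matrix. For matrices of order at least four it is known that diffusion can destabilize without an unstable subsystem [11], and a root locus treatment of a single diffusing variable is given in [12]. To our knowledge, there is no earlier criterion in terms of gates, and no earlier solution of Smale's problem with conductance-based cells and one ohmic junction.

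We use the division of gates into amplifying and restorative (or resonant) ones [13], and let $S$ be the number of changes of type when the gates are ordered by rate. First we prove that coupling creates at most $\lfloor S/2\rfloor$ unstable pairs of eigenvalues per mode. This confirms the local form of the conclusion of [1] for three of the models, and for the Hodgkin-Huxley model when the rest potential lies between $E_K$ and $E_{Na}$. Without that restriction it fails. Second, we show that the bound is attained for arbitrary gates with distinct rates, by specially designed neurons that are globally stable in isolation. If the largest eigenvalue of the network is simple, the behavior of almost all solutions can then be prescribed approximately. The construction borrows the idea of realizing vector fields on center manifolds from Poláčik [14], and the frozen-parameter Lyapunov function from the theory of slowly varying systems [15].

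Section 2 contains the rule of signs and its application to the four models. Section 3 proves that the rule is sharp and gives two explicit examples. Section 4 discusses the scope of the results.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $\mathrm i$ for the imaginary unit and $\mathbb T^d$ for the $d$-torus. An eigenvalue is *unstable* if its real part is positive. A matrix is *Hurwitz* if all its eigenvalues have negative real part. Smooth means $C^\infty$, and null sets refer to Lebesgue measure.

## 2. A rule of signs

As in [1, Section 2], a *conductance-based neuron* is a system

$$
\begin{aligned}
C\dot v&=g_L(E_L-v)+\sum_l g_l\prod_{i=1}^m q_i^{p_{il}}\,(E_l-v)+u,\\
\dot q_i&=r_i(v)\big(\sigma_i(v)-q_i\big),\qquad i=1,\dots,m,
\end{aligned}\tag{1}
$$

on $\mathbb R\times[0,1]^m$. The sum is finite, the constants $C,g_L,g_l$ are positive, and the $p_{il}$ are nonnegative integers. A *gate* is a pair of smooth functions $r_i:\mathbb R\to(0,\infty)$ and $\sigma_i:\mathbb R\to(0,1)$, with $\sigma_i'$ nowhere zero. A constant bias current can be absorbed in $E_L$.

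A *network* consists of $k\ge2$ copies of (1) with inputs $u=-\Gamma v$. Here $\Gamma$ is the Laplacian of a connected undirected graph with positive weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_k$.

Let the isolated neuron have an equilibrium at the potential $v^*$, and write $r_i=r_i(v^*)$. In the variables $v-v^*$ and $z_i=(q_i-\sigma_i(v^*))/(r_i\sigma_i'(v^*))$ its linearization is

$$
A(a,c)=\begin{pmatrix}-a&c^\top\\ \mathbf 1&-\operatorname{diag}(r_i)\end{pmatrix},
$$

where $Ca>0$ is the total conductance at rest. The characteristic polynomial is $D(s)Y(s)$, with

$$
D(s)=\prod_i(s+r_i),\qquad Y(s)=s+a-\sum_i\frac{c_i}{s+r_i}.\tag{2}
$$

The linearization of the network splits into the *modes* $A(a+\lambda_n/C,c)$, $n=1,\dots,k$.

**Definition 2.1.** The number $c_i$ is the *gain* of gate $i$. The gate is *amplifying* if $c_i>0$ and *restorative* if $c_i<0$. Add the gains of gates with equal rates, discard zero gains, and order the others by increasing rate. Then $S$ is the number of sign changes in the resulting list.

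**Theorem 1.** *Suppose that $A(a,c)$ is Hurwitz, and that $a>0$ or $S=0$. Then for every $\lambda\ge0$ the matrix $A(a+\lambda,c)$ has at most $2\lfloor S/2\rfloor$ unstable eigenvalues. If $S\le1$, it is Hurwitz, so the rest state is exponentially stable in every network.*

**Proof.** Merging and discarding gates removes only eigenvalues $-r_i$. So assume $r_1<\dots<r_m$ and $c_i\ne0$. The eigenvalues are then the zeros of $Y+\lambda$. Let $S^\pm$ be the number of sign changes in $(c_1,\dots,c_m,\pm1)$, so that $S=\min(S^+,S^-)$.

For nonzero $b_1,\dots,b_{m+1}$, the function $b_{m+1}+\sum_i b_i/(x+r_i^2)$ has $m$ zeros. Each pair $b_i,b_{i+1}$ of equal sign gives a negative zero, between consecutive poles or to the left of all poles. Hence the number of positive zeros, with multiplicity, is at most the number of sign changes in $(b_i)$. We apply this to

$$
\frac{\operatorname{Im}Y(\mathrm i\omega)}{\omega}=1+\sum_i\frac{c_i}{\omega^2+r_i^2},\qquad
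\operatorname{Re}Y(\mathrm i\omega)+\lambda=a+\lambda-\sum_i\frac{c_ir_i}{\omega^2+r_i^2}.\tag{3}
$$

The first function has at most $S^+$ zeros $\omega>0$. If $a>0$, the second has at most $S^-$.

Since $Y>0$ on $[0,\infty)$, the number $N$ of unstable zeros of $Y+\lambda$ is even. Imaginary zeros occur for only finitely many $\lambda$, and by lower semicontinuity it suffices to bound $N$ for the other values. For these, the argument of $Y(\mathrm i\omega)+\lambda$ runs from $0$ to $\pi/2-N\pi$ as $\omega$ runs from $0$ to $\infty$.

Compare this with $\lambda=0$, where $N=0$. It follows that $N/2$ is the number of downward minus upward crossings of the interval $(-\lambda,0)$ by the curve $Y(\mathrm i\omega)$. The curve ends in the upper half plane, so every downward crossing of the real axis is followed by an upward one. Thus $N\le S^+$.

If $a>0$, the real part in (3) is eventually positive, so the argument approaches its limit from below. It therefore takes each of the values $\pi/2-j\pi$, $j=1,\dots,N$, and $N\le S^-$. If instead $S=0$, then $S^+\le1$ and $N=0$. This proves the first claim.

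Now let $S\le1$ and suppose $Y(\mathrm i\omega)+\lambda=0$, necessarily with $\lambda>0$ and, after conjugation, $\omega>0$. If $S^+\le1$, the crossing is simple and upward, so $\operatorname{Re}Y'(\mathrm i\omega)>0$. The zero moves with velocity $-1/Y'(\mathrm i\omega)$ as $\lambda$ increases. It is then unstable for slightly smaller $\lambda$, contrary to the first claim.

Otherwise $S^-\le1$ and $a>0$. Put $b_i=c_i/(\omega^2+r_i^2)$ and choose $\bar r>0$ with $b_i(r_i-\bar r)\le0$ for all $i$. By (3), $\sum_i b_i(r_i-\bar r)=a+\lambda+\bar r>0$, again a contradiction. ∎

The proof uses only (2), so it applies to all four models of [1].

### Hodgkin-Huxley model

The currents are $g_{Na}\mathrm m^3\mathrm h(E_{Na}-v)$, $g_K\mathrm n^4(E_K-v)$ and a leak. Each gate has $r=\alpha+\beta$ and $\sigma=\alpha/r$. With $x=2.5-v/10$ and $\varphi(x)=x/(e^x-1)$,

$$
\begin{aligned}
\alpha_{\mathrm m}&=\varphi(x),&\alpha_{\mathrm h}&=0.07e^{-v/20},&\alpha_{\mathrm n}&=0.1\varphi(x-1.5),\\
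\beta_{\mathrm m}&=4e^{-v/18},&\beta_{\mathrm h}&=1/(e^{x+0.5}+1),&\beta_{\mathrm n}&=0.125e^{-v/80}.
\end{aligned}
$$

**Proposition 2.1.** *An exponentially stable Hodgkin-Huxley equilibrium with $E_K\le v^*\le E_{Na}$ is exponentially stable in every network.*

**Proof.** We have $c_{\mathrm m}\ge0$ and $c_{\mathrm h},c_{\mathrm n}\le0$, so it suffices to show that $\mathrm m$ is the fastest gate. Since $e^x\varphi(x)$ is increasing, $\alpha_{\mathrm n}\le0.1e^{1.5}\alpha_{\mathrm m}<\alpha_{\mathrm m}/2$. Since $(e^x+1)\varphi(x)=x\coth(x/2)\ge2$, also $\beta_{\mathrm h}<\alpha_{\mathrm m}/2$. For $v\le25$, both $\alpha_{\mathrm h}$ and $\beta_{\mathrm n}$ are less than $\beta_{\mathrm m}$. For $v\ge25$, both are less than $1/2\le\alpha_{\mathrm m}/2$. ∎

### Morris-Lecar, FitzHugh-Nagumo and Hindmarsh-Rose models

The first two models have a single recovery variable, with positive rate. The third is

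$$
\dot v=-a_1v^3+a_2v^2+q_1-q_2+I+u,\quad \dot q_1=a_3-a_4v^2-q_1,\quad \dot q_2=r\big(a_5(v+a_6)-q_2\big),
$$

with $r,a_1,\dots,a_6>0$.

**Proposition 2.2.** *In these three models, every exponentially stable equilibrium is exponentially stable in every network.*

**Proof.** One recovery variable gives $S=0$. The Hindmarsh-Rose gains are $-2a_4v^*$ and $-ra_5$. If $v^*\ge0$, then $S=0$. If $v^*<0$, then $S\le1$ and $a=3a_1v^{*2}-2a_2v^*>0$. ∎

## 3. Diffusion driven oscillations of silent neurons

Fix an arbitrary current bound $I_0\ge0$.

**Definition 3.1.** A neuron is *silent* if, for every constant input with $|u|\le I_0$, it has an exponentially stable equilibrium that attracts all solutions.

Let $\mathcal B=\{p\in\mathbb R^d:|p-\mathbf 1|\le1/4\}$.

**Theorem 2.** *Let the following be given:*

1. *$m$ gates, and a potential $v^*$ at which $r_1<\dots<r_m$;*
2. *a sequence of $m$ signs with at least $2d$ changes, where $d\ge1$;*
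3. *a network whose largest eigenvalue $\lambda_k$ is simple, with unit eigenvector $\phi$.*

*Then there are frequencies $0<\omega_1<\dots<\omega_d$ with the following property. Let $X$ be a smooth vector field on $\mathcal B$ that points strictly inward on the boundary, and let $\eta>0$. There exist $\varepsilon\in(0,\eta)$, $\rho>0$ and a neuron (1) with the given gates such that:*

*i) The neuron is silent. For $u=0$ it rests at $v^*$, and its gains have the given signs.*

*ii) The rest state of the network has exactly $2d$ unstable eigenvalues, all in the mode of $\lambda_k$.*

*iii) The network has a compact forward invariant manifold $\mathcal M$, containing no synchronous state, with coordinates $(p,\theta)\in\mathcal B\times\mathbb T^d$ in which*

$$
\dot p=\varepsilon\big(X(p)+R_1\big),\qquad \dot\theta=\omega+\varepsilon R_2,\qquad
v_n=v^*+\rho\Big(2\phi_n\sum_j\sqrt{p_j}\cos\theta_j+R_{3,n}\Big).\tag{4}
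$$

*The remainders are functions of $(p,\theta)$ with $C^1$ norm less than $\eta$.*

*iv) Outside a closed null set of initial states, every solution converges exponentially to a time shift of a solution on $\mathcal M$.*

By ii), the bound of Theorem 1 is attained for every sign pattern. Assumption 3 holds for two cells and, by the Perron-Frobenius theorem, for every connected bipartite graph. Before the proof we give two consequences.

**Corollary 3.1.** *Fix gates with distinct rates at $v^*$, and a sign for each gain. The following are equivalent:*

*a) The signs, ordered by rate, change at least twice.*

*b) Some neuron (1) with these data has an exponentially stable rest state that is unstable in some network.*

*c) For every $\gamma>0$ there is a silent neuron with these data such that two copies, joined by a junction of conductance $\gamma$, have a nonsynchronous periodic orbit attracting almost all solutions.*

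**Proof.** Theorem 1 gives b) ⇒ a). Assume a), and apply Theorem 2 with $d=1$, $X(p)=1-p$ and small $\eta$. The return map of (4) to $\theta=0$ is a contraction of $\mathcal B$, which gives c). Part ii) gives b). Finally, if a) fails, then rest attracts an open set by Theorem 1, so c) fails. ∎

**Corollary 3.2.** *Given seven gates with distinct rates at $v^*$, there is a silent neuron with these gates for which almost every solution of a coupled pair converges to a solution with a positive Lyapunov exponent.*

**Proof.** Plykin [17] constructed an Axiom A diffeomorphism of the sphere whose nonwandering set consists of a one-dimensional hyperbolic attractor and finitely many sources. Suspend an orientation preserving iterate that fixes the sources, and remove a small tube around one repelling orbit. This gives an inward-pointing field on a solid torus.

Now take $\dot w=w(1+\mathrm i-|w|^2)$, $\dot y=-y$ on the ball of radius $2$ in $\mathbb C\times\mathbb R$. Replace a trapping tube around its limit cycle by that solid torus, and identify the ball with $\mathcal B$. The chain recurrent set of the resulting field $X$ consists of finitely many hyperbolic sets, each with a nonzero unstable bundle.

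Apply Theorem 2 with $d=3$ and alternating signs. A smooth Lyapunov function for $X$ that separates these sets shows that, for small $\eta$, each solution of (4) eventually keeps $p$ near one of them. In the time $\varepsilon t$, the variational equation is a small perturbation of the one with matrix $\operatorname{diag}(DX(p),0)$. The latter has a strictly invariant, uniformly expanded cone field around the unstable bundle, and such a cone field persists. Hence every solution on $\mathcal M$ has a positive exponent. ∎

### 3.1. Auxiliary results

The first lemma places $d$ pairs of eigenvalues on the imaginary axis so that added conductance pushes all of them to the right.

**Lemma 1.** *For rates and signs as in Theorem 2, there are $0<\omega_1<\dots<\omega_d$, a number $g\in(0,1)$ and a smooth path $c:[0,1]\to\mathbb R^m$ with the properties below. Here $Y$ is the function (2) of $A(1,c(0))$.*

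*a) The entries of $c(0)$ are nonzero and have the given signs, and $c(1)=0$.*

*b) $A(1,c(0))$ has the simple eigenvalues $\pm\mathrm i\omega_j$, and its other eigenvalues have negative real part.*

*c) Near $\tau=0$ we have $c(\tau)=c(0)+\tau b$, where $\sum_i b_i/(\mathrm i\omega_j+r_i)=-Y'(\mathrm i\omega_j)$ for all $j$.*

*d) $A(a,c(\tau))$ is Hurwitz for all $(a,\tau)\in[g,1]\times[0,1]$ other than $(1,0)$.*

**Proof.** We use two facts. By partial fractions, $c\mapsto\det(sI-A(1,c))$ is an affine bijection onto the real monic polynomials of degree $m+1$ whose coefficient of $s^m$ is $n_1=1+\sum_i r_i$. Also, Cauchy matrices are nonsingular, so the $d$ complex numbers $\sum_i c_i/(\mathrm i\omega_j+r_i)$ can be given arbitrary values by adjusting any $2d$ of the gains.

Suppose first that $m=2d+1$, so the signs alternate. Choose $c(0)$ such that

$$
Y(s)=\frac{Q(s)}{D(s)}\prod_{j=1}^d(s^2+\omega_j^2),\qquad Q(s)=s^2+n_1s+n_0,\quad n_0>0.
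$$

Then b) holds and $c_i(0)$ has the sign of $(-1)^iQ(-r_i)$. Moreover $\operatorname{Re}Y'(\mathrm i\omega_j)$ has the sign of $(-1)^j\operatorname{Im}(Q/D)(\mathrm i\omega_j)$. We arrange that

$$
\operatorname{Re}Y'(\mathrm i\omega_j)<0,\qquad j=1,\dots,d.\tag{5}
$$

If the first sign is negative, choose $\omega_j$ with $\arg D(\mathrm i\omega_j)=j\pi+\pi/4$ and take $n_0$ large. Then $Q(-r_i)>0$ and (5) holds.

If the first sign is positive, note that for $n_0=0$ the argument of $(Q/D)(\mathrm i\omega)$ runs from $\pi/2$ to $\pi/2-d\pi$. Choose increasing $\omega_j$ at which it equals $5\pi/4-j\pi$, and take $n_0$ small. Then $Q(-r_i)<0$ and (5) holds.

For general $m$, do this for an alternating subsequence of $2d+1$ gates. Give the other gates small gains of the required signs, and correct $2d$ of the original gains so that $Y(\mathrm i\omega_j)$ stays zero. The signs, b) and (5) persist.

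Choose $b$ as in c). The critical eigenvalues of $A(a,c(0)+\tau b)$ are

$$
\mathrm i\omega_j-\tau+\frac{1-a}{Y'(\mathrm i\omega_j)}+O\big(\tau^2+(1-a)^2\big)\tag{6}
$$

and their conjugates. By (5), the matrix is Hurwitz for small $\tau\ge0$ and $1-a\ge0$, not both zero. The Hurwitz polynomials with given $n_1$ form an open connected set: move all roots along straight lines to their mean. So the path can be continued smoothly to $c(1)=0$ with $A(1,c(\tau))$ Hurwitz for $\tau>0$. By compactness, d) holds for $g$ close to $1$. ∎

The next lemma will let us turn the gains off along this path as the state moves away from rest.

**Lemma 2.** *Let $\mathcal A(\tau)$ be a smooth family of Hurwitz matrices on a compact interval $\mathcal T$. There is $\nu>0$ with the following property. Let $\tau:[0,\infty)\to\mathcal T$ be smooth with $y|\tau'(y)|\le\nu$, and let $y_0,\beta\ge0$. If*

$$
\big|\dot x-\mathcal A\big(\tau(|x|+y_0)\big)x\big|\le\nu|x|+\beta\qquad(t\ge0),
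$$

*then $|x(t)|\le\nu^{-1}\big(e^{-\nu t}|x(0)|+\beta\big)$.*

**Proof.** Let $P(\tau)>0$ solve $\mathcal A^\top P+P\mathcal A=-I$, and put $V=x^\top P(\tau(|x|+y_0))x$. Then $V$ is comparable to $|x|^2$, and $\nabla V=2Px+O(\nu)|x|$. Hence $\dot V\le-(1-O(\nu))|x|^2+O(\beta)|x|$, with constants that depend only on the family. The claim follows for small $\nu$. ∎

The last lemma compensates for the unequal amplitudes $\phi_n$ of the cells.

**Lemma 3.** *Let $h:\mathbb R^d\to\mathbb R^d$ be smooth, with $h_j(p)\le-1$ when $p_j\ge2$, and let $0<\eta'<1/2$. There are $M>0$ and smooth compactly supported $f_1,\dots,f_d$ such that*

$$
H_j(p)=\sum_n\phi_n^2f_j(\phi_n^2p)-M
$$

*is $\eta'$-close to $h_j$ in $C^1([0,2]^d)$, and $H_j(p)\le-1/2$ whenever $p\in[0,\infty)^d$ and $p_j=\max_lp_l\ge2$.*

**Proof.** The operator $Tf(p)=\sum_n\phi_n^2f(\phi_n^2p)$ fixes constants and multiplies each monomial by a positive number. So there are polynomials $U_j$ with $TU_j$ within $\eta'$ of $h_j$ in $C^1([0,3]^d)$.

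Let $\mu=\max_n\phi_n^2$, let $K$ bound all $|U_j|$ on $[0,3\mu]^d$, and put $M=(K+1)/\mu$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $\max_l|p_l|\le2\mu$ and to $0$ for $\max_l|p_l|\ge3\mu$. Set $f_j=\chi\,(U_j+M)$.

Then $H_j=TU_j$ on $[0,2]^d$, and $H_j\le TU_j\le h_j+\eta'$ on $[0,3]^d$. On the rest of the orthant, $H_j\le-\mu M+K=-1$. ∎

### 3.2. Proof of Theorem 2

Shift the potential so that $v^*=0$. The gates then obey $\dot z_i=v-r_iz_i$ up to terms of second order in $(v,z)$. We choose small parameters in the order $\eta',\varepsilon,\delta,\rho$. Constants in $O(\eta')$ depend only on $X$. Other implied constants may depend on $\eta'$, but not on the later parameters.

**Step 1: the neuron.** Take $\omega_j$, $g$, $c(\cdot)$ and $b$ from Lemma 1, and put $C=\lambda_k/(1-g)$. Let $\mathcal A(\tau)$ be the network matrix with modes $A(g+\lambda_n/C,c(\tau))$. It is Hurwitz for $\tau>0$. Since $\lambda_k$ is simple, the only eigenvalues of $\mathcal A(0)$ outside the open left half plane are the simple eigenvalues $\pm\mathrm i\omega_j$.

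Put $\kappa_j=1/Y'(\mathrm i\omega_j)$. Right and left eigenvectors of $A(1,c(0))$ for $\mathrm i\omega_j$, with $\ell_je_j=1$, are

$$
e_j=\Big(1,\ \Big(\frac1{\mathrm i\omega_j+r_i}\Big)_i\Big)^{\!\top},\qquad
\ell_j=\kappa_j\Big(1,\ \Big(\frac{c_i(0)}{\mathrm i\omega_j+r_i}\Big)_i\Big).
$$

For $w\in\mathbb C^d$, write $p_j=|w_j|^2$ and let $Z(w)\in\mathbb R^m$ be the gate part of $\sum_j2\operatorname{Re}(w_je_j)$. The real-linear map $Z$ is injective, again because Cauchy matrices are nonsingular.

Since $X$ points inward, a partition of unity gives a smooth $h$ with three properties:

- the field $(2p_jh_j(p))_j$ equals $X$ on $\mathcal B$;
- $h_j(p)=1-p_j$ when $|p-\mathbf 1|\ge1/2$;
- this field strictly decreases $|p-\mathbf 1|$ on $(0,\infty)^d\setminus\operatorname{int}\mathcal B$.

Take $M$, $f_j$ and $H_j$ from Lemma 3. Choose a smooth compactly supported $\Phi$ on $\mathbb R^m$ with

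$$
\Phi(Z(w))=\sum_j2\operatorname{Re}(w_j/\kappa_j)\,f_j(p).
$$

Choose a smooth $\tau:[0,\infty)\to[\varepsilon M,1]$ that equals $\varepsilon M$ near $0$, equals $1$ on $[\delta,\infty)$, and satisfies $y|\tau'(y)|\le\delta$. This is possible because $\int_0^\delta dy/y$ diverges. Put

$$
F_0(z)=c(\tau(|z|))^\top z,\qquad F(z)=F_0(z)+\varepsilon\rho\,\Phi(z/\rho).
$$

Then $F$ is smooth, $F=O(\delta)$, $F(0)=0$, and $F$ vanishes for $|z|\ge\delta$.

Approximate $F$ in $C^3$ on the cube $q\in[0,1]^m$ by a polynomial $\tilde F$ that vanishes at $z=0$. Write $\tilde F=P_+(q)-P_-(q)$, where $P_\pm$ have nonnegative coefficients. Our neuron is

$$
\dot v=-gv+\frac{P_+(q)}E(E-v)+\frac{P_-(q)}E(-E-v)+\frac uC.\tag{7}
$$

It has the form (1). Its right-hand side is $-gv+F+\Delta+u/C$, where $\Delta=\tilde F-F-(P_++P_-)v/E$. We choose $\tilde F$ and then $E$ after all other parameters, so $\Delta$ is as small as we wish in $C^3$ on any given bounded set. The origin is an equilibrium, and its gains $c(0)+O(\varepsilon)$ have the required signs.

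We need one estimate for $F_0$. If $L\ge|z-z^*|$ and $y=L+|z^*|$, then

$$
F_0(z)-F_0(z^*)=c(\tau(y))^\top(z-z^*)+O(\delta)L.\tag{8}
$$

Indeed, let $G(z)=F_0(z)-c(\tau(y))^\top z$. For $|z|\le y$ we have $G=O(\delta)|z|\ln(y/|z|)=O(\delta)y$, which proves (8) if $L\ge y/4$. Otherwise the segment from $z^*$ to $z$ lies in the shell $y/2\le|z|\le y$, where $\nabla G=O(\delta)$.

**Step 2: the neuron is silent.** First omit $\Delta$, and fix a constant $u$. Let $\mathcal J=\{v:|gv-u/C|\le\max|F|+\delta\}$. The box $\mathcal J\times\prod_i\sigma_i(\mathcal J)$ is forward invariant and absorbs every solution. It contains an equilibrium, which lies in its interior. Let $z^*$ be its gate part.

If the box does not meet $\{|z|\le\delta\}$, then $F=0$ on it. The system there is triangular, and the equilibrium is exponentially stable and attracts the box.

Otherwise, since $\sigma_1$ is strictly monotone with $\sigma_1'(0)\ne0$, the box lies within $O(\delta)$ of the origin. The nonlinear gating terms then have Lipschitz constant $O(\delta)$, and the term with $\Phi$ has Lipschitz constant $O(\varepsilon)$. By (8), the deviation $x$ from the equilibrium satisfies

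$$
\dot x=A\big(g,c(\tau(|x|+|z^*|))\big)x+O(\varepsilon+\delta)|x|.
$$

The family $A(g,c(\tau))$ is Hurwitz on all of $[0,1]$, so its constant $\nu$ in Lemma 2 does not depend on $\varepsilon$. That lemma gives exponential convergence in the box.

Now restore $\Delta$. For $|u|\le I_0$, the set $\{|v|\le(I_0/C+1)/g\}\times[0,1]^m$ is an absorbing trapping region for both systems. A hyperbolic sink that attracts a compact trapping region keeps both properties under $C^1$-small perturbations. Since the range of $u$ is compact, i) holds for small $\Delta$.

**Step 3: confinement of the network.** Let $x$ now be the state of the network. At a cell where $|v_n|$ is largest, neither the coupling nor the term $-(P_++P_-)v_n/E$ increases $|v_n|$. Hence eventually all $v_n$ are $O(\delta)$, and then so is $x$. From that time on, (8) with $z^*=0$ and $L=|x|$ gives

$$
\dot x=\mathcal A(\tau(|x|))x+O(\delta)|x|+O(\rho).
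$$

Apply Lemma 2 on $[\varepsilon M,1]$, with $\delta$ small in terms of $\varepsilon$. Every solution eventually satisfies $|x|\le R\rho$, where $R$ depends on $\varepsilon$ but not on $\rho$.

Put $\xi=x/\rho$, and recall that $F_0$ is linear near $0$. For small $\rho$ and $\Delta$, on the ball $|\xi|\le R+1/\varepsilon$,

$$
\dot\xi=\mathcal A(\varepsilon M)\xi+\varepsilon\hat\Phi(\xi)+\mathcal R(\xi),\qquad\|\mathcal R\|_{C^3}\le\varepsilon^2.\tag{9}
$$

Here $\hat\Phi$ adds to each voltage equation the value of $\Phi$ at the scaled gates of that cell. By (6), $\|e^{t\mathcal A(\varepsilon M)}\|=O(e^{-\varepsilon Mt/2})$. Since $\Phi$ is bounded, variation of constants shows that eventually $|\xi|=O(1)$, uniformly in $\varepsilon$.

**Step 4: averaging.** Use the center coordinates $w_j=\sum_n\phi_n\ell_j\xi_n$ of $\mathcal A(0)$. On its stable subspace, use linear coordinates $\zeta$ in which $\mathcal A(0)$ acts by a matrix $A_s$ with $\zeta^\top A_s\zeta\le-\alpha|\zeta|^2$, $\alpha>0$. Then $\dot\zeta=A_s\zeta+O(\varepsilon)$ in $C^1$ on bounded sets. So eventually $|\zeta|\le K_0\varepsilon$, for a large constant $K_0$.

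On $\zeta=0$ the scaled gates of cell $n$ equal $\phi_nZ(w)$. By Lemma 1c), $b^\top Z(w)=-\sum_l2\operatorname{Re}(w_l/\kappa_l)$. Therefore, on $\zeta=0$,

$$
\dot w_j=\mathrm i\omega_jw_j+\varepsilon\kappa_j\sum_l\Big(\frac{w_l}{\kappa_l}+\frac{\bar w_l}{\bar\kappa_l}\Big)H_l(p)+O(\varepsilon^2).
$$

The critical eigenvalues at the origin thus become $\pm\mathrm i\omega_j+\varepsilon H_j(0)+O(\varepsilon^2)$. Since $H_j(0)>1/2$, this proves ii).

Replace $w_j$ by

$$
w_j+\varepsilon\sum_{l\ne j}\frac{\kappa_jw_lH_l(p)}{\mathrm i\kappa_l(\omega_j-\omega_l)}+\varepsilon\sum_l\frac{\kappa_j\bar w_lH_l(p)}{\mathrm i\bar\kappa_l(\omega_j+\omega_l)},
$$

keeping the names $w$ and $p$. This change of variables is $O(\varepsilon)$-close to the identity and removes the nonresonant terms. For bounded $w$ and $|\zeta|\le K_0\varepsilon$ we obtain

$$
\dot w_j=\big(\mathrm i\omega_j+\varepsilon H_j(p)\big)w_j+\mathcal E_j(w,\zeta),\qquad
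\mathcal E,\ \partial_w\mathcal E=O(\varepsilon^2),\quad\partial_\zeta\mathcal E=O(\varepsilon).\tag{10}
$$

In particular $\dot p_j=2\varepsilon p_jH_j(p)+O(\varepsilon^2)$. By Lemma 3, every solution enters and remains in the set

$$
\mathcal K=\{(w,\zeta):p\in[0,2]^d,\ |\zeta|\le K_0\varepsilon\}.
$$

This set is convex, and on it $\dot p_j=\varepsilon\big(2p_jh_j(p)+O(\eta')\big)$.

**Step 5: almost all solutions.** In $\mathcal K$, the derivative $\dot p_j$ has a positive lower bound when $1/8\le p_j\le1/2$. So for each solution there is an index set $J$ such that eventually

$$
p_j\le1/8\quad(j\in J),\qquad p_j\ge1/2\quad(j\notin J).\tag{11}
$$

If $J$ is empty, then $|p-\mathbf 1|$ decreases at a definite rate while $p\notin\operatorname{int}\mathcal B$. The solution enters the interior of the trapping region $\mathcal U=\mathcal K\cap\{p\in\mathcal B\}$. The initial states for which this happens form an open set. We show that its complement is null.

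Fix $J\ne\emptyset$. Let $\Sigma_J$ consist of the points whose forward orbits stay in $\mathcal K$ and satisfy (11). Along these orbits $h_j=1-p_j$ for all $j$. For $w,w'\in\mathbb C$ with squared moduli $p,p'$,

$$
\operatorname{Re}\big[\overline{(w-w')}(pw-p'w')\big]=\tfrac12(p+p')|w-w'|^2+\tfrac12(p-p')^2.
$$

This is at least $\frac12|w-w'|^2$ if $p,p'\ge1/2$. It is at most $\frac38|w-w'|^2$ if $p,p'\le1/8$, because $(p-p')^2\le2(p+p')|w-w'|^2$.

Let $(\hat w,\hat\zeta)$ be the difference of two solutions in $\Sigma_J$, and put

$$
W=\sum_{j\in J}|\hat w_j|^2-\sum_{j\notin J}|\hat w_j|^2-|\hat\zeta|^2.
$$

The two bounds and (10) give

$$
\dot W-\tfrac98\varepsilon W\ge\varepsilon\big(\tfrac18-O(\eta')-O(\varepsilon)\big)|\hat w|^2+2\alpha|\hat\zeta|^2-O(\varepsilon)|\hat\zeta|\big(|\hat w|+|\hat\zeta|\big)\ge0.
$$

Since $W$ is bounded, $W(0)\le0$. Thus on $\Sigma_J$ the coordinates $w_j$, $j\in J$, are Lipschitz functions of the others, and $\Sigma_J$ is null. Every exceptional initial state is carried into some $\Sigma_J$ by the flow at an integer time. These flow maps are local diffeomorphisms, so the exceptional set is null.

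**Step 6: the invariant manifold.** We use the global center manifold theorem [16] in the following form. Let a linear system have no unstable eigenvalues, and add a compactly supported term of $C^3$ norm $O(\varepsilon)$. For small $\varepsilon$ there is an invariant $C^2$ graph over the center subspace, of $C^1$ norm $O(\varepsilon)$, and every solution converges exponentially to a solution on this graph.

Apply this to (9), regarded as a perturbation of $\mathcal A(0)$ and cut off outside a fixed ball whose interior contains $\mathcal K$. We may assume that $K_0$ was taken so large that the graph lies in $|\zeta|<K_0\varepsilon$. Let $\mathcal M$ be the part of the graph with $p\in\mathcal B$.

This set is forward invariant. Solutions in $\mathcal U$ are unaffected by the cutoff and eventually keep $p$ in a compact subset of $\operatorname{int}\mathcal B$. With Step 5, this proves iv). Writing $w_j=\sqrt{p_j}\,e^{\mathrm i\theta_j}$ in (10) gives (4), with remainders $O(\eta')+O(\varepsilon)$ in $C^1$. Finally, $\phi\perp\mathbf 1$, so $w=0$ at every synchronous state, whereas $w\ne0$ on $\mathcal M$. This proves iii). ∎

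### 3.3. Illustrative examples

The neuron (7) may have many channels. The instability itself needs only a few.

**Example 3.1 (Three channels with one gate each).** Let $\sigma(v)=(1+\tanh v)/2$ and $(r_1,r_2,r_3)=(1,2,3)$. Consider

$$
\dot v=-\frac v{20}+\frac{9q_1+29q_3}{E}(E-v)+\frac{38q_2}{E}(-E-v)+u,\qquad\dot q_i=r_i(\sigma(v)-q_i).
$$

In the limit $E=\infty$ this is a positive feedback loop of $\tanh$ and

$$
G(s)=\frac{s(10s+1)}{(s+\frac1{20})(s+1)(s+2)(s+3)}.
$$

By Popov's criterion [18], such a loop is globally asymptotically stable for every nonlinearity in the sector $[0,1]$ if $1-\operatorname{Re}[(1+\mathrm i\vartheta\omega)G(\mathrm i\omega)]$ has a positive lower bound for some real $\vartheta$. Take $\vartheta=-1/6$, $x=\omega^2$ and $t=1-x$. The expression tends to $1$ as $\omega\to\infty$. Multiplied by the squared modulus of the denominator of $G$, it equals

$$
\big(x+\tfrac1{400}\big)(x+36)t^2+\tfrac x{12}\big(7-\tfrac{228}5t-t^2\big)\ \ge\ \tfrac9{100}t^2+\tfrac x{12}\big(431t^2-\tfrac{228}5t+7\big)>0.
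$$

Apply the criterion to $\tanh$ centered at the equilibrium $v=20u$, and to its linearization. As in Step 2, it follows that the neuron is silent for large $E$.

Now couple two copies with conductance $\gamma$, and put $a=1/20+2\gamma$. For $E=\infty$ the antisymmetric mode has the characteristic polynomial

$$
s^4+(6+a)s^3+(1+6a)s^2+(5+11a)s+6a.
$$

Its third Hurwitz determinant is $(10a-1)(6a^2+25a-5)$, which is negative for $\gamma=1/20$. So rest is unstable for this $\gamma$ and large $E$. It is the only equilibrium of the pair, because the steady-state current $-(1/20+76\sigma(v)/E)v$ has the sign of $-v$. Hence almost every solution is bounded and fails to converge.

**Example 3.2 (The original Hodgkin-Huxley equations).** In [1] the reversal potentials are arbitrary real numbers. Take $E_{Na}=E_K=115$ and $v^*=30$. Choose $g_{Na}$ so that the sodium current at rest is $1$, and use $E_L$ to make $v^*$ an equilibrium. To the digits shown,

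$$
(r_{\mathrm n},r_{\mathrm h},r_{\mathrm m})=(0.3172,\ 0.5156,\ 2.026),\qquad
C\,(c_{\mathrm n},c_{\mathrm h},c_{\mathrm m})=(1.368\,g_K\mathrm n^4,\ -0.05,\ 0.2298).
$$

Thus $S=2$. Require $Y$ to have a triple zero at $-\mu$. This is a nonsingular triangular linear system for $Cc_{\mathrm n}$, $C$ and $Ca$. At $\mu=0$ its solution is approximately $0.0108$, $0.025$ and $0.050$. The sodium and potassium conductances at rest are then about $0.012$ and $0.008$, which leaves $g_L\approx0.03$. So all conductances and the capacitance are positive for small $\mu>0$.

Now $Y(s)=(s+\mu)^3U_\mu(s)$ with $U_\mu(s)=(s+a+\sum_i r_i-3\mu)/D(s)$, so the isolated rest state is exponentially stable. For $\lambda=27\mu^3U_0(0)$, however, $Y+\lambda$ has the unstable zeros $\mu(-1+3e^{\pm\mathrm i\pi/3})+o(\mu)$. A junction of conductance $C\lambda/2$ therefore destabilizes two such neurons. The condition on the reversal potentials in Proposition 2.1 cannot be dropped. We do not claim that this neuron is globally stable.

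## 4. Discussion

Semi-passivity and convergence of the gates give bounded solutions, and synchrony under strong coupling [1]. The results above describe what can be added for resting neurons at intermediate coupling:

1. Convergence of the gates does not exclude diffusion driven oscillations, even if the whole neuron is silent.
2. A sign pattern protects the local stability of rest, for all neurons (1) and all networks, exactly when it has at most one change.
3. With $2d$ changes, the $d$ pairs of eigenvalues allowed by Theorem 1 can all become unstable. On networks with a simple largest eigenvalue, their amplitudes can approximate any inward-pointing flow on a $d$-ball.

Theorem 1 is local. It does not rule out activity that coexists with a stable rest state, such as a pulse circulating in a ring. Theorem 2 concerns the formalism rather than measured parameters: its neurons may have many channels and large reversal potentials, and their oscillations are small.

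In the Hodgkin-Huxley model with its usual reversal potentials, the protection comes from the fact that the only amplifying gate is the fastest one. Adding an amplifying gate slower than the restorative ones makes $S=2$. It remains to be seen whether a measured neuron of this kind lies in the unstable range.
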